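# The Reformulation-Convexification Relaxation of Quadratic Programs with Polynomially Many Constraints Has Worst-Case Gap Exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxation of a nonconvex quadratic program over a polytope that combines all pairwise constraint products with all convex quadratic cuts, also known as SDP-RLT. Its gap is measured in units of the range of the objective function. We construct separable indefinite problems with $n$ variables and $O(n)$ constraints whose gap is at least $n^{2/3}$, up to powers of $\log n$. This is sharp: for $Cn\le m\le 2^n$ constraints, with $C$ an absolute constant, the worst-case gap is $n^{2/3}(\log m)^{1/3}$ up to powers of $\log n$. Products of $r$ constraints weaken the lower bound by only a factor of order $r$. On the problems with $O(n)$ constraints, a rectangular branch-and-bound tree with $2^k$ leaves weakens it by only a further factor of order $k^2$, provided that $k\le n^{1/6}$ and no optimality-based range reduction is used.

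**Key words:** Indefinite quadratic programming, reformulation-linearization technique, semidefinite relaxation, worst-case analysis, branch-and-bound.

## 1. Introduction

This paper concerns lower bounds for the problem

$$\text{QP}:\quad \text{Minimize } f(z)=c^tz+z^tQz\quad\text{subject to } s_i(z)\equiv g_i-G_iz\ge0,\quad i=1,\dots,m,$$

where $z\in\mathbb R^n$, the matrix $Q$ is symmetric, and the feasible region $P$ is nonempty and bounded. Bounds on the variables are counted among the $m$ constraints. We write $v[\cdot]$ for an optimal value and assume that $\Delta\equiv\max_Pf-\min_Pf$ is positive.

Sherali and Tuncbilek (1995) bound QP by multiplying the factors $s_i$ in pairs and linearizing the products. They then add convex constraints that bound the linearized squares from below, in the original coordinates or in an eigenbasis of $Q$. They show by an example that cubic products can close the remaining gap, and they embed their relaxations in a rectangular branch-and-bound method. Imposing the convex constraints in every direction gives the SDP-RLT relaxation (Sherali and Fraticelli, 2002; Anstreicher, 2009). These bounds are often nearly exact in computation. We ask how far from the optimum they can be. Following Vavasis (1992), we measure the error in units of $\Delta$, which is invariant under affine changes of variables and rescaling of $f$.

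Much is known for symmetric regions. For a quadratic form over a polytope symmetric about the origin, semidefinite relaxation is accurate within a factor $O(\log m)$ (Nemirovski, Roos and Terlaky, 1999; see also Nesterov, 1998). Over a box, the linear relaxation alone can lose a factor of order $\sqrt n$ (Boland et al., 2017), and Watanabe et al. (2026) compare it with SDP-RLT. Zhang and Wang (2026) give additive semidefinite gaps over a box under a normalization of the coefficients. For general polytopes, Qiu and Yıldırım (2023) characterize exactness of the linear relaxation. Inscribed ellipsoids recover a fraction of order $1/m^2$ of the range (Fu, Luo and Ye, 1998; Zhang and Xia, 2026), and Bellare and Rogaway (1995) give conditional hardness of approximation within subpolynomial factors. We know of no earlier example with polynomially many constraints whose SDP-RLT gap exceeds order $\sqrt n\,\Delta$.

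Our main result, Theorem 1, gives problems with $O(n)$ constraints whose gap is $n^{2/3}\Delta$ up to logarithmic factors. The exponent persists under products of any fixed order, and under rectangular branching with $\exp(n^{o(1)})$ leaves when no optimality-based range reduction is used. Theorem 2 determines the worst-case gap, up to powers of $\log n$, for $Cn\le m\le2^n$. Its upper bound is a short rounding argument that we include to establish sharpness. The same argument gives $O(\sqrt{n\log m})$ for concave objectives, so the exponent $2/3$ is a feature of indefinite problems.

Section 2 defines the relaxations. Section 3 constructs the problems, Section 4 bounds their range, and Section 5 proves Theorem 1. Section 6 treats the dependence on $m$.

## 2. The Relaxations and a Gaussian Feasibility Test

Let $r\ge2$. The relaxation $\mathrm{RC}(r)$ minimizes $[f]_\ell$ over linear functionals $[\cdot]_\ell$ on polynomials of degree at most $r$, subject to

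$$[1]_\ell=1,\qquad [s_{i_1}\cdots s_{i_p}]_\ell\ge0\quad(p\le r),\qquad [h^2]_\ell\ge0\quad(\deg h\le r/2).$$

Indices may be repeated. Relaxations of this form appear in Lasserre, Toh and Yang (2017). The case $r=2$ is SDP-RLT, which is at least as tight as RLT-LP, RLT-NLP and RLT-NLPE of Sherali and Tuncbilek (1995). The *relative gap* of $\mathrm{RC}(r)$ is $(v[\mathrm{QP}]-v[\mathrm{RC}(r)])/\Delta$.

An implied linear constraint is a nonnegative combination of $1$ and the $s_i$. Adding one therefore leaves $\mathrm{RC}(r)$ unchanged, as in Proposition 2 of that paper.

All our feasible solutions come from the following test. Its proof uses the matching recursion of Heilmann and Lieb (1972).

**PROPOSITION 1.** *Let $\bar z\in P$ and $\Sigma\succeq0$ satisfy*

$$G_i\Sigma G_j^t\ge-s_i(\bar z)s_j(\bar z)\quad\text{for all } i,j, \tag{1}$$

*and suppose that $G_i\Sigma=0$ whenever $s_i(\bar z)=0$. Then*

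$$v[\mathrm{RC}(r)]\le f(\bar z)+\operatorname{tr}(Q\Sigma)/(4r).$$

*Proof.* Let $[\cdot]_\ell$ be expectation under the Gaussian distribution with mean $\bar z$ and covariance $\Sigma/(4r)$. This functional has the stated objective value and is nonnegative on squares. A factor that vanishes at $\bar z$ vanishes almost surely, so consider a list of at most $r$ factors that are positive at $\bar z$.

After normalization these factors are $1+\gamma_i$, where the $\gamma_i$ are centered Gaussian variables with $\mathbb E\gamma_i\gamma_j\ge-1/(4r)$. For a set $S$ of positions in the list, put $Z(S)=\mathbb E\prod_{i\in S}(1+\gamma_i)$. For $i\in S$, Gaussian integration by parts gives

$$Z(S)=Z(S\setminus i)+\sum_{j\in S\setminus i}\mathbb E(\gamma_i\gamma_j)\,Z(S\setminus\{i,j\}).$$

We claim that $Z(S)\ge Z(S\setminus i)/2>0$. By induction on $|S|$, each $Z(S\setminus\{i,j\})$ lies in $(0,2Z(S\setminus i)]$. The sum is therefore at least $-Z(S\setminus i)/2$, which proves the claim. ∎

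## 3. Construction of the Problems

Let $D$ be a large integer, and put

$$K=10^6,\qquad N=D^3,\qquad M=KN.$$

We write $X\lesssim Y$ if $X\le C(\log D)^CY$ for an absolute constant $C$, and $\tilde O(Y)$ for a quantity whose absolute value is $\lesssim Y$. Inequalities and absolute values of vectors are taken componentwise. The symbol $\mathbf 1$ denotes a vector of ones, and $\delta_j$ a coordinate vector. On $\mathbb R^N$ we use the norm

$$\|x\|_*=\min\{\|v\|_1+D\|u\|_2: x=v+u\},$$

whose dual norm is $\|\xi\|^*=\max\{\|\xi\|_\infty,\|\xi\|_2/D\}$.

Let $A$ and $B$ be $M\times N$ matrices of nonnegative integers, with rows $a_i$ and $b_i$ that each sum to $D$. Define

$$H=A^tB,\qquad \phi_i=\sum_{i'\ne i}(b_i\cdot b_{i'})\,a_{i'},\qquad \psi_i=\sum_{i'\ne i}(a_i\cdot a_{i'})\,b_{i'}.$$

Let $E$ be the $M\times N$ matrix with all entries $D^{-2}$, and let $L=20\log D$.

**PROPOSITION 2.** *For all large $D$, the matrices $A$ and $B$ can be chosen so that the following statements hold, and so that (a)–(c) also hold with $A$ and $B$ interchanged.*

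*(a) The column sums of $A$ lie in $[KD/2,2KD]$. All entries of $A$, $H$, $\psi_i$ and $AA^t-DI$ are $\tilde O(1)$.*

*(b) The spectral norm of $A-E$ is $\lesssim\sqrt D$.*

*(c) If $v\ge0$, $\|v\|_1\le1$ and $\|v\|_\infty\le1/D$, then there are vectors $h,\rho,e\ge0$ with*

$$Bv\le h+\rho,\qquad h\le\frac4D\mathbf 1,\qquad A^th\le\frac LD\mathbf 1+e,\qquad \|\rho\|_1\le L,\qquad\|e\|_1\le L.$$

*(d) For all $x,y\in\mathbb R^N$,*

$$\|x\|_*+\|y\|_*\le 41\Big(\frac{D^2}{M}\|Ax+2By\|_1+|\mathbf 1\cdot x|+|\mathbf 1\cdot y|\Big).$$

*Proof.* Take each row of $A$ and $B$ to be a sum of $D$ uniformly random coordinate vectors, with all draws independent. We show that (a)–(c) hold with probability $1-o(1)$, and (d) with probability at least $1/2$.

*Part (a).* By the Chernoff bound, a sum $Y$ of independent variables in $[0,b]$ satisfies $Y\le2\mathbb EY+O(b\log D)$, except with probability $D^{-30}$. The column sums are binomial with mean $KD$, and so lie in the stated interval. We apply the Chernoff bound successively to the following sums:

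- $A_{ij}$, which has mean $D^{-2}$;
- $a_i\cdot a_{i'}$ given $a_i$, for $i'\neq i$, which has mean $1/D$;
- $H_{jl}$ given $B$, which has mean at most $2K/D$;
- $(\psi_i)_l$ given $A$, which has mean at most $2K$.

In each case the summands are $\tilde O(1)$ by the preceding bounds. Finally, $0\le\|a_i\|_2^2-D\le\|a_i\|_\infty R_i$, where $R_i$ counts the draws in row $i$ that repeat an earlier draw. This count is stochastically dominated by a binomial variable with mean $1/D$. The total failure probability is $O(D^{-20})$.

*Part (b).* The matrix $A-E$ is a sum of $MD$ independent centered matrices of norm at most $1$. Both of its variance matrices have norm at most $KD$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) therefore gives $\|A-E\|=O(\sqrt{D\log D})$ with probability $1-o(1)$.

*Part (c).* Every admissible $v$ is dominated by a convex combination of vectors $\mathbf 1_T/D$ with $|T|=D$. The conclusion is preserved under convex combinations, so it suffices to treat these vectors. There are at most $D^{3D}$ of them.

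Fix $T$ and put $\nu=B\mathbf 1_T$. The $\nu_i$ are independent, with $\Pr(\nu_i\ge p)\le D^{-p}$. Hence $\mathbb E\exp((\nu_i-4)^+)\le1+D^{-4}$, and

$$\Pr\Big(\sum_i(\nu_i-4)^+\ge4D\log D\Big)\le2D^{-4D}.$$

Put $\bar\nu_i=\min\{\nu_i,4\}$, and condition on a matrix $B$ whose column sums satisfy (a). Then $\|\bar\nu\|_1\le2KD^2$. For $U\subseteq\{1,\dots,N\}$, the quantity $Y_U=\mathbf 1_U\cdot A^t\bar\nu$ is a sum of independent variables in $[0,4]$, with mean at most $2K|U|$. Thus $\mathbb E\exp(Y_U/4)\le\exp(K|U|)$, and

$$\Pr\big(Y_U\ge L(|U|+D)\big)\le\big(\exp(K)D^{-5}\big)^{|U|}D^{-5D}.$$

A union bound over all $T$ and $U$ excludes both kinds of event with probability $1-o(1)$. Taking $U=\{j:(A^t\bar\nu)_j>L\}$ then gives $\|(A^t\bar\nu-L\mathbf 1)^+\|_1\le LD$. We can set

$$h=\bar\nu/D,\qquad\rho=(\nu-\bar\nu)/D,\qquad e=(A^t\bar\nu-L\mathbf 1)^+/D.$$

*Part (d).* This part combines an inequality of the type studied by Johnson and Schechtman (1989) with a sampling argument in the manner of Talagrand (1990). Throughout, the $\varepsilon_i$ are independent random signs.

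Suppose first that $\mathbf 1\cdot x=\mathbf 1\cdot y=0$. Choose $\xi$ with $\|\xi\|^*\le1$, $\xi\cdot x=\|x\|_*$ and $\xi_jx_j\ge0$ for all $j$. Let $J_1,\dots,J_D$ be the draws that form $a_1$. The variables $x_{J_p}$ are centered, so symmetrization gives

$$\begin{aligned}
2\,\mathbb E|a_1\cdot x|&\ge\mathbb E\Big[\Big(\sum_p\varepsilon_px_{J_p}\Big)\sin\Big(\sum_p\varepsilon_p\xi_{J_p}\Big)\Big]\\
&=D\,\mathbb E[x_{J_1}\sin\xi_{J_1}]\,(\mathbb E\cos\xi_{J_1})^{D-1}\ \ge\ \frac{\sin1}{2D^2}\|x\|_*.
\end{aligned}$$

The last step uses $\mathbb E\cos\xi_{J_1}\ge1-\|\xi\|_2^2/(2N)\ge1-1/(2D)$. The same bound holds for $b_1\cdot y$. By independence and Jensen's inequality,

$$\mathbb E|a_1\cdot x+2b_1\cdot y|\ge\frac1{10D^2}\qquad\text{when }\|x\|_*+\|y\|_*=1. \tag{2}$$

Let $X$ be the supremum, over these pairs $(x,y)$, of the absolute difference between $\|Ax+2By\|_1/M$ and its expectation. For independent identically distributed vectors $w_i$, the symmetrization and contraction inequalities give

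$$\mathbb E\sup_z\Big|\sum_i\big(|w_i\cdot z|-\mathbb E|w_i\cdot z|\big)\Big|\le4\,\mathbb E\sup_z\Big|\sum_i\varepsilon_iw_i\cdot z\Big|$$

over any bounded set of $z$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Hence $\mathbb EX\le(12/M)\,\mathbb E\|A^t\varepsilon\|^*$.

We have $\mathbb E\|A^t\varepsilon\|_2^2\le2MD$. Also $\mathbb E\|A^t\varepsilon\|_\infty\lesssim\sqrt D$, by Hoeffding's inequality when (a) holds and by the trivial bound $MD$ otherwise. Therefore $\mathbb E\|A^t\varepsilon\|^*\le2\sqrt K\,D$, and $\mathbb EX\le0.024D^{-2}$.

With probability at least $1/2$ we thus have $X\le1/(20D^2)$. By (2), statement (d) then holds with constant $20$ for vectors with zero sums. For general $x$ and $y$, subtract their means. Subtracting the mean of $x$ changes each of $\|x\|_*$ and $(D^2/M)\|Ax+2By\|_1$ by at most $|\mathbf 1\cdot x|$. For $y$ the changes are at most $|\mathbf 1\cdot y|$ and $2|\mathbf 1\cdot y|$. This gives (d). ∎

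Fix such matrices. The problem $\mathrm{QP}_D$ has variables $z=(x,y)\in\mathbb R^N\times\mathbb R^N$, and minimizes

$$f(x,y)=D^2\big(\|y\|_2^2-\|x\|_2^2\big)$$

subject to

$$D^2(Ax+2By)\ge-\mathbf 1, \tag{3.1}$$

$$D^2|x|\le\mathbf 1+DHy,\qquad D^2|y|\le\mathbf 1+DH^tx, \tag{3.2}$$

$$|p\cdot x|\le1\quad(p\in\Phi),\qquad |p\cdot y|\le1\quad(p\in\Psi). \tag{3.3}$$

Here $\Phi$ consists of $\mathbf 1$, $A^t\mathbf 1/D$, the columns of $H$ and the $\phi_i$. The set $\Psi$ consists of $\mathbf 1$, $B^t\mathbf 1/D$, the rows of $H$ and the $\psi_i$.

There are $n=2D^3$ variables and $O(n)$ linear constraints. The origin is an interior point of the feasible region $P$, so $\Delta>0$. By (3.2) and (3.3),

$$\|x\|_\infty\le2/D,\qquad\|y\|_\infty\le2/D\qquad\text{on }P. \tag{4}$$

**REMARK 1.** The idea of the construction is as follows. Constraints (3.1) make a feasible point the sum of a part with bounded $\ell_1$-norm and a part with small Euclidean norm. Constraints (3.2) allow a coordinate to be large only if its neighbors in the graph $H$ carry large weight. They resemble the degree constraints of Bhaskara et al. (2010) for dense subgraphs. The dense pieces of $H$ are the blocks $a_ib_i^t$, and on the corresponding points $(a_i,b_i)/D$ the two halves of $f$ almost cancel. The relaxation does not detect this cancellation.

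## 4. The Range of the Objective Function

**PROPOSITION 3.** *Every feasible point of $\mathrm{QP}_D$ satisfies $|f(x,y)|\lesssim1$. In particular, $\Delta\lesssim1$.*

*Proof.* Let $(x,y)\in P$.

*Step 1. A norm bound.* The entries of $Ax+2By$ are at least $-D^{-2}$ by (3.1), and their sum is at most $3D$ by (3.3). Hence $\|Ax+2By\|_1\le3D+2MD^{-2}$. Proposition 2(d) gives

$$\|x\|_*+\|y\|_*=O(1). \tag{5}$$

The rest of the proof uses only (3.2), (3.3), (4), (5) and Proposition 2(a)–(c). These are symmetric in $(x,A)$ and $(y,B)$. It therefore suffices to prove that $\|x\|_2^2-\|y\|_2^2\lesssim D^{-2}$.

*Step 2. The large entries of $By$.* By (5), we can write $y=v+u$ with $\|v\|_1=O(1)$ and $\|u\|_2=O(1/D)$. Then $\|v\|_\infty=O(1/D)$ by (4), and $|\mathbf 1\cdot u|=O(1)$ by (3.3). Proposition 2(b) gives

$$\|Bu\|_2\le\|B-E\|\,\|u\|_2+\sqrt M\,D^{-2}|\mathbf 1\cdot u|\lesssim D^{-1/2}.$$

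Put $w=By$, and apply Proposition 2(c) to a constant multiple of $|v|$. We obtain $h,\rho,e\ge0$ and $\tau=C/D$, for an absolute constant $C$, such that

$$|w|\le h+\rho+|Bu|,\qquad h\le\tau\mathbf 1,\qquad A^th\le\tilde O(1/D)\mathbf 1+e,\qquad\|\rho\|_1+\|e\|_1\lesssim1. \tag{6}$$

Let $S=\{i:|w_i|>2\tau\}$. Let $\lambda$ equal $w$ on $S$ and zero elsewhere, and put $\omega=w-\lambda$.

For $i\in S$, (6) shows that $|w_i|\le4\rho_i$ or $|w_i|\le4|(Bu)_i|$. In the second case $|(Bu)_i|>\tau/2$, so that $|w_i|\le8(Bu)_i^2/\tau$. Summing over $S$ gives

$$\|\lambda\|_1\lesssim1,\qquad|S|\le\|\lambda\|_1/(2\tau)\lesssim D. \tag{7}$$

*Step 3. The remaining entries.* Since $|\omega|\le2\tau\mathbf 1$, (6) gives $|\omega|\le h+\kappa$, where $\kappa_i=\min\{\rho_i,2\tau\}+|(Bu)_i|$. This vector satisfies

$$\|\kappa\|_2\le\sqrt{2\tau\|\rho\|_1}+\|Bu\|_2\lesssim D^{-1/2}.$$

In the decomposition $A^t\kappa=(A-E)^t\kappa+E^t\kappa$, the first term has Euclidean norm $\lesssim1$. The entries of the second are at most $D^{-2}\sqrt M\|\kappa\|_2\lesssim1/D$.

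Define

$$p=A^t\lambda/D,\qquad\eta=A^t\omega/D+D^{-2}\mathbf 1.$$

Since $Hy=A^tw$, constraint (3.2) says that $|x|\le p+\eta$. The preceding estimates and (6) give a number $\beta$ and a vector $e'\ge0$ with

$$|\eta|\le\beta\mathbf 1+e',\qquad0\le\beta\lesssim D^{-2},\qquad\|e'\|_2\lesssim1/D. \tag{8}$$

*Step 4. An upper bound on $\|x\|_2$.* Let $U$ be the union of the supports of the $a_i$ with $i\in S$. Then $p$ vanishes outside $U$, and $|U|\lesssim D^2$ by (7). Hence

$$\sum_{j\in U}x_j^2\le\|p\|_2^2+2\,p\cdot\eta+\sum_{j\in U}\eta_j^2. \tag{9}$$

The last sum is $\lesssim D^{-2}$ by (8). By Proposition 2(a) and (7),

$$\|p\|_2^2=\lambda^tAA^t\lambda/D^2=\|\lambda\|_2^2/D+\tilde O(D^{-2}). \tag{10}$$

For $i\in S$ we have $\omega_i=0$. Therefore, by (3.3) and (7),

$$(AA^t\omega)_i=\psi_i\cdot y-\sum_{i'\ne i}(a_i\cdot a_{i'})\lambda_{i'}=\tilde O(1).$$

It follows that $a_i\cdot\eta=((AA^t\omega)_i+1)/D=\tilde O(1/D)$ for $i\in S$. Consequently

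$$p\cdot\eta=\frac1D\sum_{i\in S}\lambda_i\,(a_i\cdot\eta)=\tilde O(D^{-2}).$$

For $j\notin U$, (8) gives $|x_j|\le\beta+e_j'$, and so $|x_j|\le\min\{|x_j|,\beta\}+e'_j$. By (5), we can write $x=v'+u'$ with $\|v'\|_1=O(1)$ and $\|u'\|_2=O(1/D)$. The vector with entries $\min\{|x_j|,\beta\}$ then has Euclidean norm at most $\sqrt{\beta\|v'\|_1}+\|u'\|_2\lesssim1/D$. Thus $\sum_{j\notin U}x_j^2\lesssim D^{-2}$. Together with (9) and (10), this yields

$$\|x\|_2^2\le\|\lambda\|_2^2/D+\tilde O(D^{-2}).$$

*Step 5. A lower bound on $\|y\|_2$.* Put $p'=B^t\lambda/D$. Then $y\cdot p'=\lambda\cdot w/D=\|\lambda\|_2^2/D$, and $p'$ satisfies the same estimate (10) as $p$. Hence

$$\|y\|_2^2\ge2\,y\cdot p'-\|p'\|_2^2=\|\lambda\|_2^2/D+\tilde O(D^{-2}).$$

Subtracting the last two bounds completes the proof. ∎

## 5. The Gap at the Root Node and under Branching

Write each constraint of $\mathrm{QP}_D$ as $1+\alpha\cdot z\ge0$. For a set $F$ of coordinates, let $W_F$ be the diagonal matrix with entry $0$ on $F$, entry $2$ on the other $x$-coordinates, and entry $1$ on the other $y$-coordinates.

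**PROPOSITION 4.** *Any two constraint vectors of $\mathrm{QP}_D$ satisfy*

$$-\alpha^tW_F\alpha'\lesssim(1+|F|)N.$$

*Proof.* The vectors from (3.1) are $D^2(a_i,2b_i)$. Those from (3.2) are $(\pm D^2\delta_j,DH_{j\bullet})$ and $(DH_{\bullet j},\pm D^2\delta_j)$. Every row and column of $H$ has sum in $[KD^2/2,2KD^2]$. Thus every constraint vector has $\ell_1$-norm $\lesssim N$.

The vectors from (3.3) have entries $\tilde O(1)$, which settles every pair involving one of them. Two vectors from (3.1) have a nonnegative product. Three cases remain.

First, take $\alpha=(\pm D^2\delta_j,DH_{j\bullet})$ and $\alpha'=D^2(a_i,2b_i)$. Since $H_{jl}\ge A_{ij}B_{il}$ and $B_{il}^2\ge B_{il}$,

$$\alpha^tW_F\alpha'\ge-2D^4A_{ij}+2D^3A_{ij}\sum_{l:\,y_l\notin F}B_{il}\ge-2NA_{ij}|F|\,\|b_i\|_\infty.$$

For $\alpha=(DH_{\bullet j},\pm D^2\delta_j)$, the same calculation applies with $A$ and $B$ interchanged.

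Second, take two vectors from the same half of (3.2). Their product is nonnegative unless they have the same $j$ and opposite signs. In that case, because $H$ has integer entries, it is at least

$$-2D^4+D^2\big(KD^2/2-|F|\max_{j,l}H_{jl}\big)\ge-D^2|F|\max_{j,l}H_{jl}.$$

Third, two vectors from different halves of (3.2) have product at least $-3N\max_{j,l}H_{jl}$. Proposition 2(a) completes the proof. ∎

A *rectangular tree* starts from $P$ and repeatedly splits a node by a dichotomy $z_j\le t$ or $z_j\ge t$, with arbitrary choices of $j$ and $t$. At a leaf, $\mathrm{RC}(r)$ is formed from the original constraints together with all branching inequalities on the path. The lower bound given by the tree is the least of the leaf values. Tightening variable bounds by feasibility considerations adds only implied constraints, and so does not affect this bound.

**THEOREM 1.** *There is an absolute constant $C$ such that, for all large $D$, the problem $\mathrm{QP}_D$ with $n=2D^3$ variables and at most $Cn$ constraints has the following property. For every $r\ge2$, every integer $1\le k\le n^{1/6}$, and every rectangular tree with at most $2^k$ leaves, the value $v$ of $\mathrm{RC}(r)$ at some leaf satisfies*

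$$\frac{v[\mathrm{QP}_D]-v}{\Delta}\ge\frac{n^{2/3}}{r\,k^2(\log n)^C}-1.$$

*In particular, taking $k=1$ and the tree with one node, the relative gap of $\mathrm{RC}(r)$ is at least $n^{2/3}/(r(\log n)^C)-1$.*

*Proof.* By Proposition 4, there is a number $\zeta$ with $kN\le\zeta\lesssim kN$ such that $\alpha^tW_F\alpha'\ge-\zeta$ whenever $|F|\le k$. Put $\theta=D^2/(2k\zeta)$, so that $\theta\gtrsim1/(k^2D)$.

*Choice of a leaf.* Descend from the root, maintaining a set $F$, initially empty, and a value $\theta_j\in\{-\theta,\theta\}$ for each $j\in F$. At a node that splits $z_j$ at $t$, proceed as follows.

1. If $j\in F$, move to a child whose inequality is satisfied by $z_j=\theta_j$.
2. If $j\notin F$ and $|t|\ge\theta$, move to the child whose inequality holds throughout $[-\theta,\theta]$.
3. If $j\notin F$ and $|t|<\theta$, move to a child with at most half of the leaves below the node. Add $j$ to $F$, and choose $\theta_j$ to satisfy the new inequality.

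The third case occurs at most $k$ times, so $|F|\le k$ at the resulting leaf. Every branching inequality on a coordinate $j\in F$ holds at $\theta_j$. Every other branching inequality holds throughout $[-\theta,\theta]$.

*Choice of a mean.* For $j\in F$, let $\alpha^j$ be the vector from (3.2) whose distinguished entry $\pm D^2$ lies at coordinate $j$ and has the sign of $\theta_j$. Put

$$\pi^j=W_{F\setminus j}\,\alpha^j/\zeta.$$

By the choice of $\zeta$, the point $\pi^j$ belongs to $P$. Its $j$th coordinate is $2k\nu_j\theta_j$, where $\nu_j\in\{1,2\}$ is the $j$th diagonal entry of $W_\emptyset$. It vanishes on $F\setminus j$, and its other coordinates are $\tilde O(D/\zeta)$.

Let $\bar z=\sum_{j\in F}\pi^j/(2k\nu_j)$. Then $\bar z\in\frac12P$, so every original factor is at least $1/2$ at $\bar z$. Also $\bar z_j=\theta_j$ for $j\in F$. For $j\notin F$ we have $|\bar z_j|\lesssim k\theta/D$. Since $k=O(\sqrt D)$, this is at most $\theta/2$ for large $D$. Thus $\bar z$ is feasible at the leaf, and every branching factor on a coordinate outside $F$ is at least $\theta/2$ at $\bar z$.

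*Choice of a covariance.* Take $\Sigma=\sigma W_F$. This matrix annihilates the gradients of the branching factors on $F$. Condition (1) for all remaining pairs follows from

$$\sigma\zeta\le\frac14,\qquad2\sigma\max_\alpha\|\alpha\|_\infty\le\frac\theta4,\qquad2\sigma\le\frac{\theta^2}4.$$

These three inequalities cover two original factors, one factor of each kind, and two branching factors, respectively. Since $\|\alpha\|_\infty\lesssim D^2$ and $k^2=O(D)$, they can be satisfied with $\sigma\gtrsim1/(k^2N)$.

Finally, $\operatorname{tr}(QW_F)\le-D^2(N-2k)\le-D^2N/2$. Proposition 1 gives

$$v\le f(\bar z)-\frac{\sigma D^2N}{8r}\le v[\mathrm{QP}_D]+\Delta-\frac{\sigma D^2N}{8r}.$$

Dividing by $\Delta$ and applying Proposition 3 proves the theorem. ∎

## 6. Dependence on the Number of Constraints

We first bound the gap from above. The treatment of the small eigenvalues below follows the randomized rounding of Nemirovski, Roos and Terlaky (1999). We use the standard estimate

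$$\mathbb E\max_{i\le m}\gamma_i^2\le4V\log(2m) \tag{11}$$

for centered Gaussian variables $\gamma_i$ with variances at most $V$.

**PROPOSITION 5.** *For every instance of QP, the relative gap of $\mathrm{RC}(2)$ is at most $20\,n^{2/3}(\log2m)^{1/3}$.*

*Proof.* Take a feasible solution of $\mathrm{RC}(2)$, and translate so that $[z]_\ell=0$. Then $0\in P$ and $\Sigma=[zz^t]_\ell\succeq0$. The objective value is $f(0)+\operatorname{tr}(Q\Sigma)$, and $f(0)\ge v[\mathrm{QP}]$. For $p,p'\in P$,

$$\tfrac12p^tQp'=f\big(\tfrac{p+p'}2\big)-f\big(\tfrac p2\big)-f\big(\tfrac{p'}2\big)+f(0).$$

Scale $f$ so that $\Delta=1/4$. Then $|p^tQp'|\le1$ for all $p,p'\in P$, and it suffices to show that $|\operatorname{tr}(Q\Sigma)|\le5n^{2/3}(\log2m)^{1/3}$.

If $g_j=0$, the product constraints give $G_i\Sigma G_j^t\ge0$ for all $i$. Since $P$ is bounded, this forces $\Sigma G_j^t=0$. We may therefore restrict to the range of $\Sigma$, whose dimension $d\le n$ we may assume to be positive. There the constraints take the form $1+\alpha_j\cdot z\ge0$, the $\alpha_j$ span the space, and $\alpha_i^t\Sigma\alpha_j\ge-1$.

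By the theorem of Kiefer and Wolfowitz (1960), there is a probability vector $\mu$ for which $\Lambda=\sum_j\mu_j\alpha_j\alpha_j^t$ is invertible and $\alpha_j^t\Lambda^{-1}\alpha_j\le d$ for every $j$. After a linear change of variables, we have $\Lambda=I$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$.

The points $p_j=\Sigma\alpha_j$ belong to $P$. So do the points $\Sigma Qp_j$, because $\alpha_i^t\Sigma Qp_j=p_i^tQp_j\ge-1$. Hence $p_j^tQ\Sigma Qp_j\le1$. Averaging with weights $\mu_j$ gives

$$\sum_k\sigma_k^3Q_{kk}^2\le\sum_{k,l}\sigma_k^2\sigma_lQ_{kl}^2\le1.$$

For any $t>0$, the Cauchy–Schwarz inequality now gives $\sum_{\sigma_k>t}\sigma_k|Q_{kk}|\le\sqrt{d/t}$.

Let $\gamma$ be a centered Gaussian vector with independent coordinates, of variance $\sigma_k$ if $\sigma_k\le t$ and zero otherwise. Each $\alpha_j\cdot\gamma$ has variance at most $td$. If $\gamma\ne0$, then $\gamma/\max_j|\alpha_j\cdot\gamma|\in P$. Thus (11) yields

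$$\Big|\sum_{\sigma_k\le t}\sigma_kQ_{kk}\Big|=|\mathbb E\,\gamma^tQ\gamma|\le\mathbb E\max_j(\alpha_j\cdot\gamma)^2\le4td\log(2m).$$

Choose $t=d^{-1/3}(\log2m)^{-2/3}$ and add the two bounds. ∎

**REMARK 2.** If $Q\preceq0$, averaging $|p_j^tQp_j|\le1$ gives $\sum_k\sigma_k^2|Q_{kk}|\le1$. The eigenvalues above $t$ then contribute at most $1/t$, and the relative gap is at most $16\sqrt{n\log2m}$. With polynomially many constraints, the gap in Theorem 1 therefore cannot occur for a concave objective.

Let $\Gamma_r(n,m)$ be the supremum of the relative gap of $\mathrm{RC}(r)$ over all instances of QP with at most $n$ variables and at most $m$ constraints.

**THEOREM 2.** *There is an absolute constant $C$ such that, for $n\ge C$, $Cn\le m\le2^n$ and $r\ge2$,*

$$\frac{n^{2/3}(\log m)^{1/3}}{r(\log n)^C}-1\ \le\ \Gamma_r(n,m)\ \le\ 20\,n^{2/3}(\log2m)^{1/3}.$$

*In particular, for fixed $r$ and $Cn\le m\le n^{O(1)}$, we have $\Gamma_r(n,m)=n^{2/3+o(1)}$.*

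*Proof.* The upper bound follows from Proposition 5, since $\mathrm{RC}(r)$ is at least as tight as $\mathrm{RC}(2)$. If $m\le n^2$, the lower bound follows from Theorem 1, using the largest $D$ with $2D^3\le n$. For larger $m$ we enlarge the construction.

Let $P$, $Q$ and $f$ refer to $\mathrm{QP}_D$. Let $\alpha_1,\dots,\alpha_{m_0}$ be its constraint vectors, and put $\alpha_0=0$. By Proposition 4, there is a matrix $\Sigma_0=\sigma W_\emptyset$ with

$$\alpha_i^t\Sigma_0\alpha_j\ge-1\quad\text{for all }i,j,\qquad-\operatorname{tr}(Q\Sigma_0)\gtrsim D^2.$$

Let $\mathcal U$ be a $\frac12$-net of the unit sphere of $\mathbb R^q$ with at most $5^q$ points. Consider the following problem in $z\in\mathbb R^{2N}$, $t\in\mathbb R^q$ and $Z\in\mathbb R^{2N\times q}$:

$$\text{Minimize }\operatorname{tr}(Z^tQZ)\quad\text{subject to }\ u\cdot(t+Z^t\alpha_i)\le1+\alpha_i\cdot z,\quad u\in\mathcal U,\ \ i=0,\dots,m_0. \tag{12}$$

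Feasibility implies $\|t+Z^t\alpha_i\|_2\le2(1+\alpha_i\cdot z)$. It follows that

$$z\in P,\qquad\|t\|_2\le2,\qquad\|Z^t\alpha_i\|_2\le2(2+\alpha_i\cdot z).$$

In particular, the feasible region of (12) is bounded. The origin is an interior point, so the objective has positive range.

To bound this range, take a feasible point and a standard Gaussian vector $\gamma\in\mathbb R^q$. Put

$$R=\max_i\frac{|\alpha_i\cdot Z\gamma|}{2+\alpha_i\cdot z}.$$

By (11), $\mathbb ER^2\lesssim1$. If $R=0$, then $Z\gamma=0$. Otherwise both points $z\pm Z\gamma/R$ lie in $2P$. Since $f$ is a quadratic form,

$$f(Z\gamma/R)=\tfrac12f(z+Z\gamma/R)+\tfrac12f(z-Z\gamma/R)-f(z)=\tilde O(1)$$

by Proposition 3. Hence $|\operatorname{tr}(Z^tQZ)|=|\mathbb Ef(Z\gamma)|\lesssim1$.

Now apply Proposition 1 at the origin. Use the block diagonal covariance with block $\Sigma_0$ for $z$ and for each column of $Z$, and block $I$ for $t$. The factors indexed by $(i,u)$ and $(j,u')$ equal $1$ at the origin, and their covariance is

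$$(1+\alpha_i^t\Sigma_0\alpha_j)(1+u\cdot u')-1\ge-1.$$

The value of $\mathrm{RC}(r)$ for (12) is thus at most $q\operatorname{tr}(Q\Sigma_0)/(4r)$. Since the origin is feasible with objective value zero, one plus the relative gap is $\gtrsim qD^2/r$.

Problem (12) has at most $5qN$ variables and $O(N5^q)$ constraints. Given $n^2<m\le2^n$, take

$$q=\lceil c_0\log m\rceil,\qquad D=\lfloor(n/5q)^{1/3}\rfloor,$$

where $c_0>0$ is a small absolute constant. For large $n$, the number $D$ is then large enough for Proposition 2, and (12) has at most $n$ variables and $m$ constraints. Since $qD^2$ is of order $n^{2/3}(\log m)^{1/3}$, the lower bound follows. ∎

## 7. Conclusions

With at least $Cn$ and at most polynomially many constraints, the worst-case relative gap of the reformulation-convexification relaxation has exponent exactly $2/3$. The exponent is attained by a difference of two sums of squares. It is unchanged by constraint products of fixed order and by rectangular trees with $\exp(n^{o(1)})$ leaves.

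The result has several limits. The problems are obtained by a probabilistic argument with large constants, and we have not determined the powers of $\log n$. The lower bounds do not cover products of constraint factors with squares, branching on general hyperplanes, or range reductions that use an incumbent value. They are also statements about these relaxations, not about computational hardness. Whether one of these further devices lowers the exponent is the natural next question.
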